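# The Largest Gain of Randomized over Deterministic Quantization in Fixed-Dimensional Distributed Optimization Is Θ(log n / log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic quantizer with three levels is known to support linearly convergent optimization over directed networks. This paper studies how fast such convergence can be, and how much is lost by insisting on determinism. We fix the dimension, the number of quantization levels, and the strong convexity and smoothness constants $\mu<L$. Nodes know the network and may use arbitrary Borel encoding and update rules. On every strongly connected digraph with $n$ nodes and diameter $D$, a deterministic one-bit algorithm converges as $e^{-\gamma k}$ with $\gamma=\Omega(\ln(D+1)/D)$, whereas every algorithm, even a randomized one, has $\gamma=\mathcal O(\min\{1,\ln n/D\})$. On a family of digraphs of degree at most two, the first bound is optimal for deterministic algorithms and the second is attained by a randomized one. Consequently, the largest ratio between the optimal randomized and deterministic exponents on at most $n$ nodes is $\Theta(\ln n/\ln\ln n)$.

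## I. Introduction

Distributed optimization over digital links requires each node to describe its local information by finitely many symbols per round. Two kinds of encoders are used to retain linear convergence. Randomized compressors produce errors with zero mean, and have been combined with primal-dual and push-pull methods [1], [2]. Deterministic encoders quantize a scaled innovation, as in quantized consensus [3], [4]. The frameworks in [5], [6] accommodate both kinds.

Xiong, Wu, You and Xie [7] pointed out that the zero-mean assumption excludes the simplest quantizers. Their algorithm Q-DGT dispenses with it, and is designed to converge linearly over strongly connected digraphs with a deterministic 3-level quantizer. Thus randomness is not needed for linear convergence. Whether it is needed for the best linear rate is a different matter.

The lower bounds known to us do not decide this. Refs. [8], [9] count the total number of bits. Ref. [10] determines optimal contraction factors for classes of quantized gradient methods with one worker. The network bounds in [11], [12] need large dimension and restrict the form of the iterates. The closest work on arbitrary protocols in fixed dimension is [13], which proves a tradeoff between rounds and communication for two parties intersecting two curves. That bound applies equally to randomized and deterministic protocols. Randomization is known to help in one-shot mean estimation [14] and parametric integration [15]. However, this does not imply a better exponent for exact convergence. For average consensus, it improves the exponent by at most a constant factor (Section V).

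**Table I. Optimal exponent $\gamma$ in the rate $e^{-\gamma k}$, for fixed dimension, alphabet and $\mu<L$**

| Networks | Deterministic | Randomized |
|---|---|---|
| All strongly connected digraphs | $\Omega(\ln(D+1)/D)$ | $\mathcal O(\min\{1,\ln n/D\})$ |
| Rings, paths, grids of fixed dimension | $\Theta(\ln D/D)$ | $\Theta(\ln D/D)$ |
| Butterflies $\mathcal B(w,\ell)$ | $\Theta(\ln D/D)$ | $\Theta(\ln n/D)$ |
| Butterflies $\mathcal B(\ell,\ell)$ | $\Theta(\ln\ln n/\ln n)$ | $\Theta(1)$ |

This leads to the question of this paper: how far can a deterministic finite-level method such as Q-DGT be accelerated, and can a randomized method go further? Table I summarizes the answer. The contributions are as follows.

1. We give a deterministic one-bit algorithm with exponent $\Omega(\ln(D+1)/D)$ on every strongly connected digraph. No deterministic algorithm has a better order if the digraph contains two sets of $\Omega(n)$ nodes at distance $\Omega(D)$.
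2. We bound the exponent of every randomized algorithm by $\mathcal O(\min\{1,\ln n/D\})$, and attain this bound on digraphs of degree at most two.
3. We conclude that the largest gain from randomization is $\Theta(\ln n/\ln\ln n)$. To our knowledge, no unbounded separation of these exponents was known.

These results concern communication only. The algorithms use knowledge of the graph, and their constants depend at least exponentially on the dimension.

Section II states the model. Section III develops the algorithms, and Section IV gives the rates and their limits. Section V discusses examples, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on the dimension $m$, the condition number $\kappa=L/\mu$ and the alphabet size $q$. The symbol $\oplus$ denotes addition of bit strings modulo two. Cubes are closed and axis-parallel. For a cube $Q$, $aQ$ is the concentric cube scaled by $a$.

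## II. Preliminaries and Problem Formulation

### A. Basics of Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes, in which $(u,v)\in\mathcal E$ means that $v$ hears $u$.

**Assumption 1.** $\mathcal G$ is strongly connected.

Let $d(u,v)$ be the length of a shortest directed path from $u$ to $v$. Put $D=\max_{u,v}d(u,v)$ and $d(U,W)=\min_{u\in U,v\in W}d(u,v)$.

For integers $1\le w\le\ell$ with $\ell\ge4$, the *butterfly* $\mathcal B(w,\ell)$ has nodes $(p,a)$, with a layer $p\in\{0,\dots,\ell-1\}$ and an address $a\in\{0,1\}^w$. Its links are
$$(p,a)\to(p+1,a)\quad\text{for all }p,\qquad (p,a)\to(p+1,a\oplus e_p)\quad\text{for }p<w .$$
Here layers are taken modulo $\ell$, and $e_0,\dots,e_{w-1}$ are the unit strings. All in-degrees and out-degrees are at most two, and $n=\ell2^w$. One turn through the layers can reach any address, so $\ell\le D<2\ell$. The directed cycle formed by the nodes with a given address is a *lane*.

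### B. Problem Formulation

Node $i$ holds a function $f_i:\mathbb R^m\to\mathbb R$. The nodes seek the minimizer $x^\star$ of
$$F(x)=\frac1n\sum_{i=1}^nf_i(x).$$

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.

In round $k=0,1,\dots$, node $i$ forms an estimate $x_i(k)$ and broadcasts one symbol from an alphabet of size $q\ge2$ to its out-neighbors. Both are Borel functions of $f_i$, of the symbols received before round $k$, and of a random seed independent of the instance. Functions carry the topology of locally uniform convergence of values and gradients. The rules may depend on $i,k,\mathcal G,\mu$ and $L$, and the seed may be shared. An algorithm is *deterministic* if it does not use the seed.

An algorithm *achieves the exponent* $\gamma\ge0$ if, for every instance satisfying Assumption 2,
$$\sup_k\; e^{\gamma k}\max_i\|x_i(k)-x^\star\|_2<\infty\quad\text{almost surely}.\tag{1}$$
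Let $\gamma_{\rm det}(\mathcal G)$ and $\gamma_{\rm ran}(\mathcal G)$ be the suprema of the exponents achieved by deterministic and by arbitrary algorithms, respectively.

The bound in (1) may depend on the instance. If the mean square error is at most a constant times $e^{-2\gamma k}$, then Markov's inequality and the Borel–Cantelli lemma give (1) for every smaller exponent. Hence our limits also apply to mean square rates.

## III. Algorithm Development

This section first describes a grid refinement shared by both algorithms. We then implement it with a deterministic encoder on any digraph, and with a randomized encoder on butterflies. Both algorithms send one bit per round.

### A. Grid Refinement

We use three standard pipelined operations. In $\mathcal O(D+b)$ rounds, all nodes can learn a $b$-bit word held by one node, the sum modulo $2^b$ of one word per node, or the minimum of these words. Words are combined along a shortest-path in-tree and distributed along an out-tree. Sums are sent least significant bit first, and minima most significant bit first. In both cases, the first $l$ output bits depend only on the first $l$ bits of the inputs.

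To start, the nodes test for $l=0,1,\dots$ whether $\max_i\|\nabla f_i(0)\|_2\le\mu2^l$. At the first success they set $c_0=0$ and $\rho_0=2^l$. Strong convexity gives $\|x^\star\|_2\le\rho_0$. This finite start-up does not affect the exponent.

In phase $j$, all nodes know a pair $(c_j,\rho_j)$ such that
$$\|x^\star-c_j\|_\infty\le\rho_j,\tag{2}$$
and they output $c_j$. They divide the cube $c_j+[-\rho_j,\rho_j]^m$ into $M=K^m$ equal cubes, whose centers are the *grid points*. Such refinement is familiar from multi-pass geometric algorithms [16]. Put
$$\delta_j=L\rho_j/K,\qquad \eta=3\sqrt m\,\kappa/K .$$

**Lemma 1.** Suppose Assumption 2 and (2) hold. Some grid point $g^\star$ satisfies $\|\nabla F(g^\star)\|_2\le\sqrt m\,\delta_j$. Every $x$ with $\|\nabla F(x)\|_2\le3\sqrt m\,\delta_j$ satisfies $\|x-x^\star\|_2\le\eta\rho_j$.

*Proof:* Some grid point is within $\sqrt m\rho_j/K$ of $x^\star$. Both claims follow from $\mu\|x-x^\star\|_2\le\|\nabla F(x)\|_2\le L\|x-x^\star\|_2$. ∎

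The exponent thus depends on how large a grid can be searched in $\mathcal O(D)$ rounds. The deterministic algorithm searches a grid whose size is a power of $D$. The randomized algorithm searches one whose size is a power of the number of lanes.

### B. The Deterministic Algorithm

Exact sums over $n$ nodes need about $\ln n$ bits, which may far exceed $D$. We avoid them by using the innovation encoder of [3], [7] as a form of on-line arithmetic [17].

**Lemma 2.** Let $|y|\le1$ and $|y_l-y|\le2^{-l-1}$ for $l\ge1$. Put $\hat y_0=0$ and $\hat y_l=\hat y_{l-1}+2^{-l}s_l$, where $s_l$ is an element of $\{-1,0,1\}$ nearest to $2^l(y_l-\hat y_{l-1})$. Then $|y-\hat y_l|\le2^{-l}$.

*Proof:* By induction, $e=2^l(y-\hat y_{l-1})$ lies in $[-2,2]$. The quantizer input is within $1/2$ of $e$. Hence $s_l=1$ implies $e\ge0$, $s_l=-1$ implies $e\le0$, and $s_l=0$ implies $|e|\le1$. In each case $|e-s_l|\le1$. ∎

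Fix a shortest-path in-tree, and let $n_v$ be the number of nodes in the subtree of $v$. Node $v$ and its parent store a reference vector $a_v$, initially zero. Set
$$K=\big\lceil6\sqrt m\,\kappa(D+1)^{1/(2m)}\big\rceil,\quad A_j=5\sqrt mLK\rho_j,\quad b=\big\lceil\log_2\big(10\sqrt mK^2(D+1)\big)\big\rceil .$$
For each grid point $g$, define from the leaves upward
$$Z_v(g)=\frac1{n_v}\Big(\nabla f_v(g)+\sum_{u\text{ child of }v}n_u\hat Z_u(g)\Big),$$
$$y_v(g)=\frac{Z_v(g)-a_v}{2A_j},\qquad \hat Z_v(g)=a_v+2A_j\hat y_v(g).\tag{3}$$
Each coordinate of $\hat y_v(g)$ consists of $b$ digits produced by Lemma 2. To produce digit $l$, node $v$ evaluates $y_v(g)$ with its children's values truncated after $\min\{l+1,b\}$ digits.

**Algorithm 1 (deterministic, phase $j$).**

1. Each node $v$ streams the digits of all $\hat y_v(g)$ to its parent, using two rounds per digit.
2. The root chooses a grid point $c_{j+1}$ minimizing $\|Z_{\rm root}(g)\|_2$, with ties broken by index, and distributes its index.
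3. Each node sets $\rho_{j+1}=\eta\rho_j$ and $a_v=\hat Z_v(g^\circ)$, where $g^\circ$ is the first grid point of phase $j$.

### C. The Randomized Algorithm

On $\mathcal B(w,\ell)$, let $K$ be the largest power of two such that
$$16m^2K^{2m+4}\le2^w.\tag{4}$$
We take $w\ge w_0(m,\kappa)$, so that $K\ge9m\kappa^2+1$. Write $M=2^\sigma$, and identify the grid points with the strings in $\{0,1\}^\sigma$. Split each address as $(\alpha,\beta)$, where $\alpha$ consists of the first $\sigma$ bits. The nodes with a given $\beta$ form a *block*, which induces a copy of $\mathcal B(\sigma,\ell)$.

In phase $j$, let $\zeta_i(x)\in\mathbb Z^m$ be $\nabla f_i(x)/\delta_j$ rounded coordinatewise to a nearest integer. Then $\zeta=\sum_i\zeta_i$ satisfies
$$\Big\|\frac{\delta_j}{n}\zeta(x)-\nabla F(x)\Big\|_\infty\le\frac{\delta_j}2.\tag{5}$$

**Algorithm 2 (randomized, phase $j$).**

1. One node of each block $\beta$ draws a fresh uniform string $R_\beta\in\{0,1\}^\sigma$ and distributes it within the block.
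2. Lane $(\alpha,\beta)$ is assigned the grid point $g=\alpha\oplus R_\beta$. It delivers to its node in layer $0$ the sum
$$Y_{\alpha,\beta}=\sum_{i\text{ in the lane}}\big(\zeta_i(g)-\zeta_i(c_j)\big).$$
3. These words move from layer $0$ to layer $w$. For $p<\sigma$, node $(p+1,a)$ in block $\beta$ copies the word of $(p,a\oplus e_p)$ if bit $p$ of $R_\beta$ is one, and that of $(p,a)$ otherwise. For $\sigma\le p<w$, it adds the two words. Every node in layer $w$ whose address starts with $g$ then holds $S(g)=\sum_\beta Y_{g\oplus R_\beta,\beta}$.
4. The network computes $\zeta(c_j)$. It then finds a grid point $\hat g$ minimizing $\|\hat\zeta(g)\|_2^2$, where $\hat\zeta(g)=\zeta(c_j)+MS(g)$.
5. The network computes $\zeta(\hat g)$. If $\|\zeta(\hat g)\|_2\le\frac52\sqrt m\,n$, it sets $(c_{j+1},\rho_{j+1})=(\hat g,\eta\rho_j)$. Otherwise it keeps $(c_j,\rho_j)$.

**Remark 1.** In step 2, each node reports one random entry of its gradient table. The assignment is related to permutation compressors [18], and subtracting the value at $c_j$ is the control variate of [19]. Large local gradients will be handled by modular arithmetic, in the spirit of [20]. The test in step 5 preserves (2) for every outcome of the random choices.

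## IV. Convergence Analysis

We first establish the rates of the two algorithms. We then derive limits for all algorithms, and finally determine the gain from randomization.

### A. Achievable Exponents

**Theorem 1.** Suppose Assumptions 1–2 hold. Algorithm 1 achieves an exponent $\Omega(\ln(D+1)/D)$.

*Proof:* See Appendix A. ∎

**Theorem 2.** Suppose Assumption 2 holds and $w\ge w_0(m,\kappa)$. On $\mathcal B(w,\ell)$, Algorithm 2 achieves an exponent $\Omega(w/\ell)$, both almost surely and in mean square. It uses only private randomness.

*Proof:* See Appendix B. ∎

### B. Limits for Arbitrary Quantizers

The hard instances place the minimizer at the end of a branch in a tree of cubes. The idea of nesting subproblems comes from pointer chasing [21] and its geometric form in [13]. Here each step along the branch depends on the average of independent choices at all $n$ nodes.

Fix an integer $K\ge1$, unrelated to the parameter of the algorithms. The root of the tree is $[-1,1]^m$. The children of a cube $Q$ are obtained by dividing $\frac12Q$ into $K^m$ equal cubes. A cube $Q$ at depth $j$ has center $c_Q$ and half-side $r_Q=r_j=(2K)^{-j}$.

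Choose a smooth function $\chi$, supported in $(-1,1)^m$ and equal to one on $[-\frac12,\frac12]^m$. For $s\in[-1,1]^m$, put $\phi_s(x)=\langle s,x\rangle\chi(x)$. Choose $\varepsilon\in(0,\frac14]$, depending only on $m$ and $\kappa$, such that
$$\varepsilon\|\nabla^2\phi_s(x)\|_2\le\frac{L-\mu}{L+\mu}\quad\text{for all }s,x .$$
A *labeling* $\omega$ assigns a vector $\omega(Q)\in[-1,1]^m$ to each cube of the tree. It defines
$$f_\omega(x)=\frac{L+\mu}2\Big[\frac{\|x\|_2^2}2-\varepsilon\sum_Qr_Q^2\,\phi_{\omega(Q)}\Big(\frac{x-c_Q}{r_Q}\Big)\Big].\tag{6}$$

**Lemma 3.** Each $f_\omega$ satisfies Assumption 2 and depends continuously on $\omega$ in the product topology. Let $f_i=f_{\omega_i}$, let $Q_0\supset Q_1\supset\cdots$ be a branch, and put
$$z_0=0,\qquad z_{j+1}=z_j+\frac{\varepsilon r_j}n\sum_i\omega_i(Q_j).\tag{7}$$
If $z_j\in Q_j$ for all $j$, then $x^\star$ is the common point of the $Q_j$. In that case, every point outside the interior of $Q_j$ is at distance at least $r_j/2$ from $x^\star$.

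*Proof:* The Hessian of the term indexed by $Q$ vanishes outside $\operatorname{int}Q\setminus\frac12Q$. These sets are pairwise disjoint. Hence every truncation of (6) at a finite depth has Hessian between $\mu I$ and $LI$. At each point, depth $j$ contributes $\mathcal O(r_j^2)$ to the series and $\mathcal O(r_j)$ to its gradient. Both therefore converge uniformly in $x$ and $\omega$, which proves the first claim.

The common point $x$ of the $Q_j$ equals $\lim z_j$ and lies in every $\frac12Q_j$. Only the cubes $Q_j$ contribute to the gradient at $x$, and each of their terms is linear on $\frac12Q_j$. Thus $\nabla F(x)=\frac{L+\mu}2(x-\lim z_j)=0$. The last claim follows from $x^\star\in\frac12Q_j$. ∎

We will expose the communication along a moving frontier, as in simulation arguments for distributed lower bounds [22]. Let $U_0,U_1$ be disjoint nonempty sets of nodes, and let $U_{j+2}=U_j$. Define $T_{-1}\equiv0$ and
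$$T_j(v)=\min_{u\in U_j}\{T_{j-1}(u)+d(u,v)\},\qquad t_j=\min_vT_j(v).$$
The *symbols of stage $j$* are those sent by each node $v$ in the rounds $T_{j-1}(v)\le k<T_j(v)$.

**Lemma 4.** Suppose Assumption 1 holds, and fix the seed.

1. In stage $j$, each node sends at most $2D$ symbols, and the nodes of $U_j$ send none.
2. Order the symbols by stage, and within a stage by round. Each symbol is determined by the sender's function and the preceding symbols. The estimate $x_v(t_j)$ is determined by $f_v$ and the symbols of stages $0,\dots,j$.
3. $t_j\ge\lfloor j/2\rfloor\,d(U_0,U_1)$.

*Proof:* The triangle inequality gives $T_j(v)\le T_j(u)+d(u,v)$ for all $u,v$ and $j\ge-1$. Applied to $T_{j-1}$, this yields $T_{j-1}\le T_j\le T_{j-1}+2D$, with $T_j=T_{j-1}$ on $U_j$. This proves the first claim.

If $(u,v)\in\mathcal E$ and $k'<k<T_j(v)$, then $k'<T_j(u)$. Together with $t_j\le T_j(u)$ for all $u$, this proves the second.

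Finally, $t_j=\min_{u\in U_j}T_{j-1}(u)$, so $t_{j+1}=\min_{v\in U_{j+1}}T_j(v)\ge t_j+d(U_j,U_{j+1})$. ∎

The next theorem is the main lower bound on the convergence time. Its right side does not involve $n$.

**Theorem 3.** Suppose Assumptions 1–2 hold. If $U_0$ and $U_1$ are disjoint sets of at least $\theta n$ nodes each, where $\theta>0$, then
$$\gamma_{\rm det}(\mathcal G)\le\frac{2\big[\ln(D\ln q)+(m+1)\ln(1/\theta)+C\big]}{m\,d(U_0,U_1)},$$
where $C$ depends only on $m$ and $\kappa$.

*Proof:* See Appendix C. ∎

**Remark 2.** Theorem 3 does not require a small cut. The two sets may be joined by exponentially many disjoint paths. The proof uses the fact that each node has described its own function accurately on only a small part of the current cube. Against a deterministic algorithm, an adversary can coordinate the unreported values of many nodes and move the minimizer to a place about which little has been said.

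**Theorem 4.** Suppose Assumptions 1–2 hold. Then $\gamma_{\rm ran}(\mathcal G)=\mathcal O(\min\{1,\ln n/D\})$.

*Proof:* See Appendix D. ∎

**Remark 3.** The instances in the proof of Theorem 3 satisfy $\|x^\star\|_\infty\le1$ and $\|\nabla f_i(0)\|_2\le2L$. The theorem therefore also covers methods that are tuned using such bounds. In particular, it covers Q-DGT with any fixed initial state and any parameters chosen for this class. Its 3-level version has $q=9^m$.

### C. The Gain from Randomization

**Theorem 5.** Fix $m$, $q\ge2$ and $0<\mu<L$, and suppose Assumptions 1–2 hold. On every butterfly $\mathcal B(w,\ell)$,
$$\gamma_{\rm det}=\Theta\Big(\frac{\ln D}D\Big),\qquad\gamma_{\rm ran}=\Theta\Big(\frac{\ln n}D\Big).\tag{8}$$
Moreover, as $n\to\infty$,
$$\max_{\mathcal G:\ 2\le|\mathcal V|\le n}\ \frac{\gamma_{\rm ran}(\mathcal G)}{\gamma_{\rm det}(\mathcal G)}=\Theta\Big(\frac{\ln n}{\ln\ln n}\Big).\tag{9}$$

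*Proof:* In the butterfly, let $U_0$ and $U_1$ consist of $\lfloor\ell/4\rfloor$ consecutive layers, starting at layers $0$ and $\lfloor\ell/2\rfloor$, respectively. Each has at least $n/8$ nodes, and $d(U_0,U_1)\ge\ell/4$. Theorems 1 and 3 give the first part of (8).

Theorems 1 and 2 give $\gamma_{\rm ran}=\Omega((\ln\ell+w)/\ell)=\Omega(\ln n/D)$, where Theorem 1 alone suffices if $w<w_0$. Theorem 4 gives the matching bound.

For any digraph with at most $n$ nodes, Theorems 1 and 4 bound the ratio in (9) by a constant times
$$\frac{\min\{D,\ln n\}}{\ln(D+1)}\le\frac{\ln n}{\ln(1+\ln n)}.$$
This inequality is immediate for $D\ge\ln n$. For $D<\ln n$, it holds because $x/\ln(1+x)$ is increasing.

Conversely, take the largest $\ell$ with $\ell2^\ell\le n$. Then $\ell=\Theta(\ln n)$, and by (8) the ratio on $\mathcal B(\ell,\ell)$ is $\Theta(\ell/\ln\ell)$. ∎

## V. Examples

*Butterflies.* On $\mathcal B(\ell,\ell)$, the randomized one-bit algorithm asymptotically spends $\mathcal O(1)$ rounds per digit of accuracy. Every deterministic algorithm with a fixed alphabet spends $\Omega(\ln n/\ln\ln n)$ rounds per digit on some instance. The separation persists if nodes may send different symbols to different neighbors. Since out-degrees are at most two, such an algorithm can be simulated by broadcasts with $q^2$ symbols.

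*Rings and grids.* If $\ln n=\mathcal O(\ln(D+1))$, Theorems 1 and 4 already match, and randomization gains at most a constant factor. On the directed ring, the optimal convergence factor with three levels is $1-\Theta(\ln n/n)$ for both kinds of algorithms.

*Average consensus.* Restrict the instances to $f_i(x)=\frac\mu2\|x-b_i\|_2^2$. After the start-up, $\|b_i\|_\infty\le\rho_0$. Apply Lemma 2 without truncation to the subtree averages of $b_i/\rho_0$, and interleave the coordinates with the distribution of the root's digits. This gains one binary digit every $\mathcal O(m)$ rounds on any strongly connected digraph. Step 1 of Appendix D bounds the randomized exponent on this class by $(\ln q)/m$. Both exponents are therefore $\Theta(1)$, and the separation does not occur for consensus.

## VI. Conclusion

For smooth strongly convex optimization with fixed dimension, condition number $\kappa>1$ and alphabet, deterministic quantization can lose a factor $\Theta(\ln n/\ln\ln n)$ in the convergence exponent, and never more. The loss occurs on directed networks of degree two. We have not determined the exponents of every individual digraph with $\ln n\gg\ln D$. Their dependence on the dimension and the condition number, and the case of unknown networks, also remain open.

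## Appendix

### A. Proof of Theorem 1

Let $G_v$ be the average of $\nabla f_i$ over the subtree of $v$. We prove by induction on $j$ that (2) holds and that
$$\|a_v-G_v(g)\|_\infty\le A_j\quad\text{for all nodes }v\text{ and grid points }g.\tag{10}$$
For $j=0$, the left side is at most $\mu\rho_0+\sqrt mL\rho_0\le A_0$.

Assume both statements in phase $j$. By (3), $y_v(g)$ is affine in the children's values $\hat y_u(g)$, with nonnegative coefficients $n_u/n_v$ of sum less than one. Truncating those values after $l+1$ digits changes $y_v(g)$ by at most $2^{-l-1}$, as Lemma 2 requires.

Now use induction on the height $p\le D$ of $v$, with leaves at height zero. The bounds for the children, then (10), and then Lemma 2 give, in turn,
$$\|Z_v(g)-G_v(g)\|_\infty\le2A_jp2^{-b},\qquad\|y_v(g)\|_\infty\le\tfrac12+D2^{-b}\le1,$$
$$\|\hat Z_v(g)-G_v(g)\|_\infty\le2A_j(p+1)2^{-b}\le\delta_j .$$
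Thus the root knows $\nabla F$ at every grid point with Euclidean error at most $\sqrt m\delta_j$. Comparing its choice with $g^\star$ gives $\|\nabla F(c_{j+1})\|_2\le3\sqrt m\delta_j$. Lemma 1 yields (2) for phase $j+1$.

The cubes of both phases contain $x^\star$, so each new grid point $g$ satisfies $\|g-g^\circ\|_2\le4\sqrt m\rho_j$. The updated reference therefore obeys
$$\|a_v-G_v(g)\|_\infty\le\delta_j+4\sqrt mL\rho_j\le5\sqrt mL\rho_j\le A_{j+1},$$
because $K\rho_{j+1}\ge\rho_j$. This completes the induction.

Each stream has $mMb=\mathcal O(\sqrt D\ln(D+1))=\mathcal O(D)$ digits. A node at depth $p$ sends digit $l$ of its stream in slot $l+2(D-p)$, where a slot is two rounds. Its children have sent their digit $l+1$ one slot earlier. A phase, including the distribution of $c_{j+1}$, thus takes $\mathcal O(D)$ rounds. It multiplies $\rho_j$ by $\eta\le\frac12(D+1)^{-1/(2m)}$, which proves the theorem. ∎

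### B. Proof of Theorem 2

**Step 1: Correctness and duration.** If the test in step 5 succeeds, (5) gives $\|\nabla F(\hat g)\|_2\le3\sqrt m\delta_j$. By Lemma 1, (2) always holds. For $x$ in the current cube, it follows that
$$\|\zeta(x)\|_\infty\le3\sqrt mKn,\qquad\|\zeta_i(x)-\zeta_i(c_j)\|_\infty\le2\sqrt mK.\tag{11}$$
The individual vectors $\zeta_i(x)$ may be large. However, by (11), their sum is determined by its residue modulo a power of two with $\mathcal O(\ln n)$ bits.

All other words also have $\mathcal O(\ln n)$ bits. In step 4, the minimum is taken over the pairs $(\|\hat\zeta(g)\|_2^2,g)$, and nodes outside layer $w$ submit a larger dummy word. Different blocks are disjoint, and so are different lanes, so they work in parallel. Step 3 is pipelined least significant bit first. Each phase can therefore be given a fixed length $\mathcal O(\ell+\ln n)=\mathcal O(\ell)$.

**Step 2: Probability of progress.** Condition on the earlier phases and fix $g$. In each block, the lane assigned to $g$ is uniform among the $M$ lanes, independently of the other blocks. Hence $\mathbb E\hat\zeta(g)=\zeta(g)$.

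By (11), each coordinate of $MS(g)$ is a sum of $2^w/M$ independent terms bounded by $2\sqrt mK\ell M$. Its variance is at most $4mMK^2n^2/2^w$. Chebyshev's inequality, a union bound over $mM$ coordinates, and (4) give
$$\Pr\Big(\max_g\|\hat\zeta(g)-\zeta(g)\|_\infty>\frac n2\Big)\le\frac{16m^2M^2K^2}{2^w}\le K^{-2}.$$
By Lemma 1 and (5), $\|\zeta(g^\star)\|_2\le\frac32\sqrt m\,n$. Outside the event above,
$$\|\zeta(\hat g)\|_2\le\|\zeta(g^\star)\|_2+\sqrt m\,n\le\tfrac52\sqrt m\,n,$$
so the test succeeds. Consequently,
$$\mathbb E[\rho_{j+1}^2\mid\text{earlier phases}]\le(\eta^2+K^{-2})\rho_j^2\le\rho_j^2/K .$$
Thus $\mathbb E\|c_j-x^\star\|_2^2\le m\rho_0^2K^{-j}$. Since $\ln K=\Omega(w)$ and a phase lasts $\mathcal O(\ell)$ rounds, the theorem follows. ∎

### C. Proof of Theorem 3

We use two classical results.

- *Brunn–Minkowski inequality.* For nonempty compact sets $E_1,\dots,E_h\subset\mathbb R^m$, $\operatorname{vol}(E_1+\dots+E_h)^{1/m}\ge\sum_i\operatorname{vol}(E_i)^{1/m}$.
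- *Choquet's capacitability theorem* [23, §30]. Let $\pi$ be a continuous map between compact metric spaces, and let $P$ be a completed Borel probability measure on the target. For every Borel set $E$, the image $\pi E$ is measurable, and $P(\pi E)$ is the supremum of $P(\pi E')$ over compact $E'\subset E$.

Fix a deterministic algorithm, and put
$$N=D\ln q,\qquad\tau=\tfrac14\,16^{-m},\qquad K=\Big\lceil\frac{64}{\varepsilon\theta}\Big(\frac{128N}\theta\Big)^{1/m}\Big\rceil .$$

**Step 1: Deficiency of a set of labelings.** Let $\pi_Q$ restrict a labeling to $Q$ and its descendants. Let $P$ denote the product of the uniform measures on the labels concerned. For a compact set $S$ of labelings, define
$$\Delta(S,Q)=-\ln P(\pi_QS).$$
This quantity has two properties.

(a) If $S$ is partitioned into at most $h$ Borel sets, one of them contains a compact $S'$ with $\Delta(S',Q)\le\Delta(S,Q)+\ln(2h)$. Indeed, the projections of the parts cover $\pi_QS$, and Choquet's theorem applies to a part with the largest projection.

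(b) Let $S[s]=\{\omega\in S:\omega(Q)=s\}$. Let $\psi(s)$ be the measure of the restriction of $S[s]$ to the proper descendants of $Q$. By compactness, $\psi$ is upper semicontinuous. By Fubini's theorem, its mean is $e^{-\Delta(S,Q)}$. Since a set is contained in the product of its projections,
$$\sum_{Q'\text{ child of }Q}\Delta(S[s],Q')\le-\ln\psi(s).\tag{12}$$

**Step 2: The invariant.** We construct a branch $(Q_j)$ and, for each node $i$, a decreasing sequence of nonempty compact sets $S_i$ of labelings. Write $\Delta_i=\Delta(S_i,Q_j)$. Before stage $j$, the following conditions will hold.

- All instances in $\prod_iS_i$ produce the same symbols in the earlier stages.
- For each $i$, the labels on $Q_0,\dots,Q_{j-1}$ are constant on $S_i$. The resulting point $z_j$ in (7) lies in $\frac14Q_j$.
- The deficiencies satisfy
$$\sum_i\Delta_i\le n,\qquad\sum_{i\in U_j}\Delta_i\le\frac{\tau\theta n}2.\tag{13}$$

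For $j=0$, let each $S_i$ contain all labelings.

**Step 3: Fix the symbols.** Take the symbols of stage $j$ in the order of Lemma 4. Each partitions its sender's set into at most $q$ Borel sets. Apply (a) to fix its value. This raises the sender's deficiency by at most $\ln(2q)\le2\ln q$.

Call a child of $Q_j$ odd or even according to its position along the first axis. Choose $v\in U_{j+1}$. Partition $S_v$ according to whether $x_v(t_j)$ lies in the interior of an odd child, and apply (a) once more. There is now a parity such that $x_v(t_j)$ lies in the interior of no child of that parity, for all remaining instances. Call these children *missed*.

The sets of the nodes in $U_j$ have not changed. Since $N\ge\ln2$ and $n\ge2$, we now have
$$\sum_i\Delta_i\le n+4nN+\ln4\le8nN.\tag{14}$$

**Step 4: Many missed children can be reached.** Let $W=\{i\in U_j:\Delta_i\le\tau\}$. By (13), $|W|\ge\theta n/2$. Let $\psi_i$ be the function in (b) for $S_i$ and $Q_j$.

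For each $i\notin W$, choose a label $s_i$ with $\psi_i(s_i)\ge e^{-\Delta_i}$. For $i\in W$, let $E_i=\{s:\psi_i(s)\ge\frac12\}$. The mean of $1-\psi_i$ is at most $\tau$, so the compact set $E_i$ occupies at least a fraction $1-2\tau$ of $[-1,1]^m$.

If the labels of $W$ ranged freely over $[-1,1]^m$, then $z_{j+1}$ would range over a cube $R$ of half-side $\varepsilon r_j|W|/n$. We have $R\subset\frac12Q_j$, because $z_j\in\frac14Q_j$ and $\varepsilon\le\frac14$. Call a point of $R$ *reachable* if it is obtained with $s_i\in E_i$ for all $i\in W$. By the Brunn–Minkowski inequality, the reachable points occupy at least a fraction $1-2\tau$ of $R$.

Measure lengths in units of the side $r_j/K$ of a child. The side of $R$ is then $y\ge\varepsilon\theta K\ge64$. Along each axis, $R$ contains at least $y-2$ consecutive whole children. Hence it contains at least
$$\tfrac12(y-3)(y-2)^{m-1}\ge(y/4)^m$$
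missed children.

For each child $Q'$, the cube $\frac14Q'$ has volume $4^{-m}$. The unreachable part of $R$ has volume at most $2\tau y^m$. Thus at most $2\tau(4y)^m=\frac12(y/4)^m$ children $Q'\subset R$ have no reachable point in $\frac14Q'$. Call a missed child *admissible* if $\frac14Q'$ contains a reachable point. The number of admissible children is at least
$$\tfrac12(y/4)^m\ge\frac{16N}{\tau\theta}.\tag{15}$$

**Step 5: Restore the invariant.** By (12) and (14),
$$\sum_{Q'\text{ child of }Q_j}\ \sum_{i\notin W}\Delta(S_i[s_i],Q')\le8nN .$$
By (15), some admissible child $Q_{j+1}$ satisfies
$$\sum_{i\notin W}\Delta(S_i[s_i],Q_{j+1})\le\frac{\tau\theta n}2 .$$
Choose $s_i\in E_i$ for $i\in W$ so that $z_{j+1}\in\frac14Q_{j+1}$. Replace every $S_i$ by $S_i[s_i]$.

For $i\in W$, (12) bounds the new deficiency by $\ln2$. The total is therefore at most $n\ln2+\tau\theta n/2\le n$. Since $U_{j+1}\cap W=\emptyset$, the second inequality in (13) also holds for $j+1$. All deficiencies are finite, so the sets remain nonempty.

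**Step 6: One hard instance.** By compactness, we can choose $\omega_i$ in the intersection of all the sets constructed for node $i$. For this instance, Lemma 3 and the choice of missed children give
$$\max_i\|x_i(t_j)-x^\star\|_2\ge\tfrac12(2K)^{-j-1}\quad\text{for every }j .$$
By Lemma 4, (1) forces $\gamma\le2\ln(2K)/d(U_0,U_1)$. Substituting the value of $K$ proves the theorem. ∎

### D. Proof of Theorem 4

**Step 1: The counting bound.** This step is the usual volume argument; compare [8], [10]. Let $f_1(x)=\frac\mu2\|x-a\|_2^2$, with $a$ uniform on $[-1,1]^m$. Let $f_i(x)=\frac\mu2\|x\|_2^2$ for $i\ne1$. Then $x^\star=a/n$.

Given the seed, $x_2(k)$ is determined by the first $k$ symbols of node $1$. Therefore
$$\Pr\big(\|x_2(k)-x^\star\|_2\le e^{-\gamma k}\big)\le q^k\big(ne^{-\gamma k}\big)^m .$$
For $\gamma>(\ln q)/m$, this tends to zero. It would tend to one if an exponent larger than $\gamma$ were achieved. Hence $\gamma_{\rm ran}\le(\ln q)/m$.

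**Step 2: A random instance.** It remains to prove the bound $\mathcal O(\ln n/D)$. Let $K$ be the least odd integer with $K\ge8n^2/\varepsilon$. Draw all labels of all nodes independently and uniformly from
$$\Sigma=\frac n{\varepsilon K}\{0,\dots,8n-1\}^m\subset[-1,1]^m,\qquad B=|\Sigma|=(8n)^m .$$
Each increment in (7) is $r_j/K$ times an integer vector with entries in $[0,K/4]$. Since $K$ is odd, such an increment leads from the center of a cube to the center of a child. The labels thus determine a branch $(Q_j)$ with centers $z_j$, and Lemma 3 applies. If the labels of all other nodes on $Q_j$ are fixed, the $B$ labels of one node lead to $B$ different children.

Choose $u_0,u_1$ with $d(u_0,u_1)=D$, put $u_{j+2}=u_j$, and use Lemma 4 with $U_j=\{u_j\}$. Fix the seed for now.

**Step 3: Reveal the instance gradually.** We keep a current cube, initially $Q_0$, and use two operations. The first reveals the next symbol in the order of Lemma 4. The second, called a *descent*, reveals all $n$ labels on the current cube and moves to the next cube of the branch.

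Given the earlier revelations, each revealed item is a finitely valued function of one labeling. Every finite history is therefore a product event, and the labelings remain conditionally independent.

Consider the conditional law of node $i$'s labels on the current cube and its descendants. In this appendix, $\Delta_i$ denotes its relative entropy with respect to the uniform law. It is finite for every history of positive probability. We use three standard facts.

- Revealing a symbol of node $i$ raises the expectation of $\Delta_i$ by a mutual information that is at most $\ln q$. The other $\Delta$'s do not change.
- Let $p_i$ be the law of node $i$'s current label, and let $H$ denote entropy. Let $\Delta_i^+$ be the relative entropy of its labels on the proper descendants, given that label. The chain rule gives $\Delta_i=\ln B-H(p_i)+\mathbb E\Delta_i^+$.
- Given that label, the relative entropies on the subtrees of the children sum to at most $\Delta_i^+$, because the reference law is a product.

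In stage $j$, write $X=\Delta_{u_j}$ and $Y=\sum_{i\ne u_j}\Delta_i$. We first reveal all symbols of the stage, and then descend as long as $Y>1$.

**Step 4: A stage has few descents.** Consider one descent, with new values $X'$ and $Y'$, and put $p=p_{u_j}$. The last two facts give
$$\mathbb EX'\le X-\ln B+H(p)\le X.\tag{16}$$
Condition on the current labels of the nodes other than $u_j$. This does not change $p$. Let $Y_s$ be the value of $Y'$ when $u_j$ has label $s$. Different labels select different children, so $\sum_sY_s\le Y^+$, where $Y^+=\sum_{i\ne u_j}\Delta_i^+$. Jensen's inequality gives
$$\sum_{s:\,p(s)>0}p(s)\ln\frac{1+BY_s}{p(s)}\le\ln\big(B(1+Y^+)\big).$$
Average over the other labels, and use $\mathbb EY^+\le Y$ and $Y>1$. This yields
$$\mathbb E\ln(1+BY')\le\ln B-H(p)+\ln(2Y).\tag{17}$$
By (16) and (17), each descent lowers the nonnegative potential $\Psi=X+\ln(1+BY)$ by at least $\ln(B/2)$ in conditional expectation. Hence the expected number of descents in a stage is at most $\mathbb E\Psi/\ln(B/2)$, where $\Psi$ is evaluated just after the symbols are revealed.

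We claim that every stage starts with $X\le1$ and $\mathbb E\sum_i\Delta_i\le2$. This holds in stage $0$, where all $\Delta_i$ vanish. Suppose it holds in stage $j$. Node $u_j$ sends no symbols in that stage, so after the symbols are revealed we have $X\le1$ and $\mathbb EY\le2+2nD\ln q$. The expected number of descents is therefore at most
$$\bar J=\frac{1+\ln\big(1+B(2+2nD\ln q)\big)}{\ln(B/2)}=\mathcal O(1),$$
where we used $B\ge8n$ and $D<n$. In particular, the stage ends almost surely.

At its end, $Y\le1$, which implies $\Delta_{u_{j+1}}\le1$. Also, $X$ is a nonnegative supermartingale during the descents, by (16), so its final expectation is at most one. This proves the claim for stage $j+1$.

**Step 5: The error.** Let $J_j$ be the depth after stage $j$. By Markov's inequality, $J_j\le2(j+1)\bar J$ with probability at least $1/2$.

Given the history after stage $j$, let $p^*$ be the largest probability of a current label of $u_{j+1}$. The entropy of this label is at most $\ln2+(1-p^*)\ln B$. Since $\Delta_{u_{j+1}}\le1$ and $B\ge16$,
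$$p^*\le\frac{1+\ln2}{\ln B}<\frac23 .$$
Condition also on the entire labelings of all nodes other than $u_{j+1}$. This leaves $p^*$ unchanged and determines $x_{u_j}(t_j)$. At most one label of $u_{j+1}$ selects a child whose interior contains this estimate. By Lemma 3, the event
$$\|x_{u_j}(t_j)-x^\star\|_2\ge\tfrac12(2K)^{-2(j+1)\bar J-1}\tag{18}$$
has probability at least $1/6$ for every $j$. It therefore occurs for infinitely many $j$ with probability at least $1/6$.

This holds for every seed. By Fubini's theorem, there is one instance on which (18) occurs infinitely often with probability at least $1/6$ over the seed. Since $t_j\ge\lfloor j/2\rfloor D$, (1) forces
$$\gamma\le\frac{4\bar J\ln(2K)}D=\mathcal O\Big(\frac{\ln n}D\Big).\qquad∎$$
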